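\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\vev}[1]{\left\langle #1\right\rangle}

\begin{document}

\begin{center}
{\Large Counting the factorized terms in the universal\\[4pt]
relation between Green's functions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Br\'ezin and Zee expressed the connected two-point Green's function of a large random hermitean matrix through its one-point function, up to ``irrelevant factorized terms''. We determine how many such terms are needed. For the potential $\varphi^2/2+g\varphi^4/4$, with $n$ fixed and $g\to0^+$, the least relative error that $n$ terms can leave in the covariances is asymptotic to $(Q_{n+1}/Q_n)g^{n+1}$. Here $Q_n$ is the number of quarter-turn symmetric alternating sign matrices of order $2n+1$. We then take a bounded deterministic matrix plus finitely many independent matrices with confining polynomial potentials and any number of cuts, and measure the error on a large circle around the spectrum. Unless the deterministic term has a single limiting level and all the potentials are quadratic, the number of terms needed for accuracy $\epsilon$ is of exact order $\log(1/\epsilon)$. When the deterministic term has finitely many limiting levels we also find the constant, which is half a condenser capacity.
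\end{abstract}

\section{Introduction}

Correlations between the eigenvalues of large random matrices often obey simpler laws than the density itself. One such law, due to Br\'ezin and Zee \cite{bz}, relates the two-point Green's function to the one-point function without reference to the probability distribution. It holds up to a remainder, and our subject is how far that remainder can be reduced.

We begin with the definitions. Consider the $N$ by $N$ Hamiltonian
\begin{equation}
H=H_0+\varphi_1+\dots+\varphi_k,\qquad
P(\varphi_j)\propto e^{-N\tr V_j(\varphi_j)},\qquad k\ge1.
\label{model}
\end{equation}
The hermitean matrices $\varphi_j$ are independent. Each $V_j$ is a real polynomial of positive even degree with positive leading coefficient. The hermitean matrix $H_0$ is deterministic and bounded uniformly in $N$, and its eigenvalue distribution tends to a measure $\mu_0$. The Green's functions are
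\[
G(z)=\lim\vev{\frac1N\tr\frac1{z-H}},\qquad
C(z,w)=\lim\vev{\tr\frac1{z-H}\,\tr\frac1{w-H}}_c ,
\]
so that $C$ is the $N^2G_c$ of \cite{bz}. The limits are taken coefficient by coefficient in $1/z$ and $1/w$. When a spectrum has several cuts the covariances may oscillate with $N$. We then fix any subsequence along which the covariances of the traces of powers of each $\varphi_j$ converge.

The relation of \cite{bz} reads
\begin{equation}
C(z,w)=\partial_z\partial_w\log\frac{G(z)-G(w)}{z-w}+D(z,w),
\label{rel}
\end{equation}
where $D$ is made of factorized terms $f(z)h(w)$. The remainder vanishes if $\mu_0$ is a point mass and all the $V_j$ are quadratic. We call this the Gaussian case. For a quartic potential, a single term suffices to first order in the coupling \cite{bhz}.

Let us explain why the terms should be counted. Every kernel analytic near infinity is an infinite sum of products. A remainder with $n$ terms says much more: outside $n$ collective modes, all fluctuations are given by the logarithm. The natural improvement of (\ref{rel}) would therefore be that a few terms suffice, or at least that their sum converges very rapidly. To give this every chance, we let the factors be arbitrary and depend freely on the ensemble.

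A good deal has been learned about $D$. Collins, Mingo, \'Sniady and Speicher \cite{cmss} showed that, after a change of variable, it generates the second order free cumulants and is additive for independent invariant matrices. For one matrix its coefficients count fully simple maps on a cylinder \cite{bgf}. For one matrix with one cut it is also a Grunsky kernel, which links it to the Neumann--Poincar\'e operator of a plane curve. That operator has infinite rank unless the curve is a circle \cite{shapiro}. Its eigenvalues obey an exponential upper bound on analytic curves \cite{akm}, and the sharpness of that bound is raised as a question in \cite{akmp}. These results concern one curve at a time. They give no lower bound on the size of the error, and do not cover several cuts or possible cancellations between the terms of (\ref{model}).

We prove three statements. The first concerns $H=\varphi$ with $V=\varphi^2/2+g\varphi^4/4$. For nonconstant real polynomials $f,h$, let $C[f,h]$ be the limiting covariance of $\tr f(H)$ and $\tr h(H)$. It is the integral of $f(z)h(w)C(z,w)/(2\pi i)^2$ over two large circles, and we define $D[f,h]$ in the same way. The least relative error attainable with $n$ terms is
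\[
\epsilon_n(g)=\inf\ \sup_{f,h}\
\frac{\big|D[f,h]-\sum_{a=1}^n\ell_a(f)\ell'_a(h)\big|}{\sqrt{C[f,f]\,C[h,h]}},
\]
the infimum being over all linear functionals $\ell_a,\ell'_a$. \emph{For each fixed $n\ge0$, as $g\to0^+$,}
\begin{equation}
\epsilon_n(g)\sim\frac{Q_{n+1}}{Q_n}\,g^{n+1},\qquad
Q_0,Q_1,\ldots=1,1,3,12,100,1225,28812,\ldots,
\label{res1}
\end{equation}
\emph{where $Q_n$ counts the alternating sign matrices of order $2n+1$ invariant under a quarter turn.} Each order of perturbation theory thus costs exactly one new term.

For the general model, fix a sufficiently large radius $L$ and put
\[
e_n=\inf\ \max_{|z|=|w|=L}\Big|D(z,w)-\sum_{a=1}^nf_a(z)h_a(w)\Big|,
\]
with arbitrary continuous $f_a,h_a$. Our second statement is that \emph{if $\mu_0$ has finite support, then outside the Gaussian case}
\begin{equation}
\lim_{n\to\infty}e_n^{1/n}=e^{-2m}.
\label{res2}
\end{equation}
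Here $1/m$ is the capacity of a condenser, defined in section 4 from $L$ and the one-point functions of the summands. Accuracy $\epsilon$ therefore takes $(1+o(1))\log(1/\epsilon)/2m$ terms. The third statement is that \emph{for arbitrary $\mu_0$, outside the Gaussian case, there is a $c>0$, depending on the ensemble and on $L$, with}
\begin{equation}
e_n\ge c^{\,n+1}\qquad\hbox{for all }n\ge0.
\label{res3}
\end{equation}
Truncating the series in $1/z$ gives an exponential upper bound, so the order $\log(1/\epsilon)$ is again exact. In particular, within the class (\ref{model}) the remainder is either zero or of infinite rank.

\section{The quartic potential}

We start with the case in which everything can be calculated. Write $z=\sigma(p+1/p)$ and $w=\sigma(q+1/q)$ with $|p|,|q|<1$, where $\sigma^2+3g\sigma^4=1$, and put $\kappa=g\sigma^4\sim g$. The one-point function \cite{bipz} and the two-point function \cite{onecut} are
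\[
G(z)=\frac{p+\kappa p^3}{\sigma},\qquad
C(z,w)=-\partial_z\partial_w\log(1-pq).
\]
Substitution in (\ref{rel}) gives
\[
D(z,w)=-\partial_z\partial_w\log\big(1+\kappa(p^2+pq+q^2)\big).
\]
Define numbers $\beta_{ij}$, which vanish when $i+j$ is odd, by
\[
{\cal L}=-\log(1-p^2-pq-q^2)=\sum\beta_{ij}p^iq^j .
\]
If $f=f_0+\sum_{i\ge1}f_i(p^i+p^{-i})$, and similarly for $h$, then
\[
C[f,h]=\sum i f_ih_i,\qquad
D[f,h]=\sum ij\,(-\kappa)^{(i+j)/2}\beta_{ij}f_ih_j .
\]
Hence $\epsilon_0\ge\epsilon_1\ge\cdots$ are the singular values of the matrix
$M_{ij}=\kappa^{(i+j)/2}\sqrt{ij}\,\beta_{ij}$, $i,j\ge1$. We have removed the signs with diagonal unitary matrices.

Since $\sqrt{ij}\,\beta_{ij}\le3^{(i+j)/2}$, we may write $M=\Delta B\Delta$, with $B$ bounded and independent of $\kappa$, and $\Delta={\rm diag}((4\kappa)^{i/2})$. The product $\epsilon_0\cdots\epsilon_{n-1}$ is the norm of the exterior power $\wedge^nM$. After division by $(4\kappa)^{n(n+1)/4}$, the operator $\wedge^n\Delta$ tends in norm to the projection on the wedge of the first $n$ basis vectors. Thus
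\begin{equation}
\epsilon_0\cdots\epsilon_{n-1}
=\kappa^{n(n+1)/2}\Big(\big|\det(i\beta_{ij})_{1\le i,j\le n}\big|+o(1)\Big).
\label{wedge}
\end{equation}
We have to show that the determinant is $Q_n$.

We convert it into moment determinants of classical orthogonal polynomials, as Colomo and Pronko \cite{cp} did for square ice. (Related determinants are treated in \cite{gx}.) With $p=\frac2{\sqrt3}\sin\theta$ and $q=\frac2{\sqrt3}\sin\phi$,
\[
1-p^2-pq-q^2=\frac{\sin3\theta-\sin3\phi}{3(\sin\theta-\sin\phi)}
=\frac{\big(2\cos(\theta+\phi)-1\big)\big(2\cos(\theta-\phi)+1\big)}3 .
\]
Up to a constant, then, ${\cal L}=a(\theta+\phi)+b(\theta-\phi)$, where $a(\theta)=-\log(2\cos\theta-1)$ and $b(\theta)=-\log(2\cos\theta+1)$. The standard integrals for the secant and the tangent give, for small $\theta$,
\begin{align*}
a'-b'&=\sec(\theta+\tfrac\pi6)-\sec(\theta-\tfrac\pi6)
=\int_0^\infty\sinh(\lambda\theta)\,\frac{2\sinh(\pi\lambda/6)}{\cosh(\pi\lambda/2)}\,d\lambda,\\
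a'+b'&=\tan(\theta+\tfrac\pi6)+\tan(\theta-\tfrac\pi6)
=\int_0^\infty\sinh(\lambda\theta)\,\frac{2\cosh(\pi\lambda/6)}{\sinh(\pi\lambda/2)}\,d\lambda .
\end{align*}
Call the two fractions $w_-$ and $w_+$. At the origin,
$\partial_\theta^i\partial_\phi^j{\cal L}=\int_0^\infty\lambda^{i+j-1}w_\mp\,d\lambda$, with $w_-$ if $i,j$ are both odd and $w_+$ if both are even and positive. This matrix therefore splits into two Hankel matrices. They are formed from the moments in $\lambda^2$ of the weights $\lambda w_-$ and $\lambda^3w_+$, whose masses are $4/3$ and $32/3$.

The passage from powers of $p$ to powers of $\theta$ is triangular, with diagonal $(2/\sqrt3)^i$. The determinant in (\ref{wedge}) is consequently $d_1\cdots d_n$, where
\[
d_i=\Big(\frac34\Big)^i\frac{i}{(i!)^2}\,h^\mp_r .
\]
Here $h_r^-$ is used for $i=2r+1$ and $h_r^+$ for $i=2r+2$. They are the squared norms of the monic orthogonal polynomials of degree $r$ in $\lambda^2$ for the two weights. In particular $d_1=1$ and $d_2=3$.

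Now put $\lambda=6x$. By the reflection and triplication formulas, our weights are constant multiples of Wilson's weight
$|\prod_{i=1}^4\Gamma(a_i+{\rm i}x)/\Gamma(2{\rm i}x)|^2$, with parameters $(\frac16,\frac12,\frac12,\frac56)$ and $(\frac13,\frac23,1,1)$ respectively. Wilson's formula for the norms \cite{wilson} gives, with $s=\sum a_i$,
\[
\frac{h_r}{h_{r-1}}=6^4\,
\frac{r(r+s-2)\prod_{i<j}(r-1+a_i+a_j)}{(2r+s-3)(2r+s-2)^2(2r+s-1)} .
\]
Inserting the parameters, we find for $r\ge1$
\[
\frac{d_{2r+1}}{d_{2r-1}}=\left[\frac{3(9r^2-1)}{4(4r^2-1)}\right]^2,\qquad
\frac{d_{2r+2}}{d_{2r}}=\left[\frac{3(3r+1)(3r+2)}{4(2r+1)^2}\right]^2,
\]
and therefore
\begin{equation}
d_{2r+1}=\binom{3r+1}{r}^2\binom{2r}{r}^{-2},\qquad
d_{2r}=\frac43\binom{3r}{r}^2\binom{2r}{r}^{-2}.
\label{pivots}
\end{equation}

Let ${\sf A}(r)$ count all alternating sign matrices of order $r$, and ${\sf H}(r)$ those invariant under a half turn. The known enumerations \cite{asm} state that $({\sf A}(r+1)/{\sf A}(r))^2$ and ${\sf H}(2r+1)/{\sf H}(2r-1)$ are the two expressions in (\ref{pivots}). They also state that there are ${\sf A}(r)^2{\sf H}(2r\pm1)$ quarter-turn symmetric matrices of order $4r\pm1$. Thus $d_1\cdots d_n=Q_n$, and the ratio of two consecutive cases of (\ref{wedge}) is (\ref{res1}).

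\section{Some structural relations}

For the general model no such calculation is available, and we look instead at the singularities of $D$. Replacing $G$ by $F=1/G$ does not alter the first term of (\ref{rel}). Let $t(x)=x+O(1)$ be the inverse of $F$ near infinity, and define
\begin{align*}
T(x,y)&=t'(x)t'(y)\,D(t(x),t(y))\\
&=t'(x)t'(y)\Big[C(t(x),t(y))+\frac1{(t(x)-t(y))^2}\Big]-\frac1{(x-y)^2}.
\end{align*}
A subscript $j\ge1$ denotes the same object for $\varphi_j$ alone, and the subscript $0$ refers to $H_0$, with $C_0=0$. We shall use the addition laws
\begin{equation}
t(x)-x=\sum_{j=0}^k\big(t_j(x)-x\big),\qquad T=\sum_{j=0}^kT_j .
\label{add}
\end{equation}
The first is Voiculescu's and the second is Theorem 2.11 of \cite{cmss}. That theorem assumes Gaussian fluctuations, which can fail with several cuts, so let us check that the law survives.

We recall the standard facts about one matrix with a polynomial potential \cite{ps,bd}. The mean normalized traces converge to the moments of a compactly supported density, and $Y_j=V_j'-2G_j$ is the square root of a polynomial. The cumulants of order at least two of the traces are polynomials in finitely many recurrence coefficients of index near $N$, which are uniformly bounded. These cumulants are therefore bounded, and the series $C_j$ converges near infinity.

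Now condition on all the spectra. The conditional means of the normalized traces of powers of $H$, and the conditional covariances of the traces, are polynomials in the normalized traces of the summands, with convergent coefficients \cite{mss}. Fixed spectra satisfy the hypothesis of \cite{cmss}, so the averaged conditional covariance obeys (\ref{add}) with all $C_j$ set to zero. To this we must add the covariance of the conditional means, which the bounds on cumulants allow us to linearize. A variation of $G$ changes $t(x)$ by $x^2t'(x)\,\delta G(t(x))$. By the first law this quantity is additive, and so $t't'C$ acquires the term $\sum_jt_j't_j'C_j$, as required.

It is simpler to work with the primitive $\tau(x,y)=\int_\infty^yT(x,y')\,dy'$. Call a kernel \emph{factorized} if it is a finite sum of products of functions meromorphic at infinity, and write $\equiv$ for equality modulo such kernels. For the deterministic term,
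\begin{equation}
\tau_0=\frac{A_0}{x-y},\qquad
A_0(x,y)=t_0'(x)\frac{x-y}{t_0(x)-t_0(y)}-1 .
\label{a0}
\end{equation}
For $j\ge1$, integration by parts gives the loop equation
\[
Y_j(z)\,C_j(z,w)=\partial_w\frac{G_j(z)-G_j(w)}{z-w}
+\hbox{a polynomial in $z$ of degree at most $\deg V_j-2$}.
\]
(The third cumulant enters with a factor $1/N$ and drops out.) Substituting $G_j=(V_j'-Y_j)/2$ and integrating in $y$, we obtain, with $z=t_j(x)$ and $w=t_j(y)$,
\begin{equation}
\tau_j\equiv\frac{A_j}{x-y},\qquad
A_j(x,y)=t_j'(x)\,\frac{x-y}{z-w}\,\frac{Y_j(z)+Y_j(w)}{2Y_j(z)}-1 .
\label{aj}
\end{equation}

We need three properties. They hold for $j\ge1$, and also for $j=0$ when $\mu_0$ has finite support.

First, $t_j$ is algebraic, and $A_j$ is factorized, with factors rational in $x,t_j(x)$ and in $y,t_j(y)$. For $j=0$ this holds because $F_0$ is rational. For $j\ge1$ we use $x-y=-xy(G_j(z)-G_j(w))$ and
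\begin{multline*}
2\big(G_j(z)-G_j(w)\big)\big(Y_j(z)+Y_j(w)\big)\\
=\big(V_j'(z)-V_j'(w)\big)\big(Y_j(z)+Y_j(w)\big)-\big(Y_j(z)^2-Y_j(w)^2\big).
\end{multline*}
Both differences on the right are polynomials divisible by $z-w$.

Second, $t_j$ is rational only if $V_j$ is quadratic, or, for $j=0$, only if $\mu_0$ is a point mass. Indeed, if $t_j$ is rational then $G_j$ has degree one on its Riemann surface. But the degree of $G_0$ is the number of atoms, while for $j\ge1$ the function $G_j$ has a pole of order $\deg V_j-1$ at infinity on its second sheet.

Third, continue the functions of $x$ and the functions of $y$ along two paths to the same generic point. Since $Y_j(t_j(x))=V_j'(t_j(x))-2/x$, formulas (\ref{a0}) and (\ref{aj}) give
\begin{equation}
A_j\big|_{x=y}=
\begin{cases}
0&\hbox{if the two branches of $t_j$ agree,}\\
-1&\hbox{if they differ.}
\end{cases}
\label{sign}
\end{equation}
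Thus the logarithm in (\ref{rel}) has the right pole on the physical sheet, but leaves spurious poles between different sheets. Their residues all have the same sign, and so they cannot cancel in a sum.

From now on $L$ is so large that $F$ is univalent for $|z|>L/2$, and that the kernels and the finitely many factors above have no finite singularities beyond $L/2$. We require the same of every branch of the algebraic factors. Let $\gamma$ be the image of the circle $|z|=L$ under $F$. Up to constant factors, $e_n$ is the least error for $T$ on $\gamma\times\gamma$. Cauchy's formula expresses either of $T,\tau$ outside a contour through the values of the other on the contour, by operators acting on each variable separately. An approximation with $n$ terms can therefore be passed from one to the other, on any larger contour, at the cost of a constant factor.

\section{General potentials}

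Suppose that $\mu_0$ has finite support and that we are not in the Gaussian case. A generic linear combination of the $t_j$ generates the field ${\mathbb C}(x,t_0,\dots,t_k)$ over ${\mathbb C}(x)$, and it is not rational. After subtracting its polynomial part, we apply Stahl's theorem \cite{stahl}, in the form given by Theorem S and Proposition 11 of \cite{bsy}. It yields the following.

Consider the compact sets inside $\gamma$ with connected complement, outside which all the $t_j$ are single valued and meromorphic. Among those of least condenser capacity relative to $\gamma$ there is a smallest one, $S$, and it is a finite union of analytic arcs. Across every subarc some $t_j$ jumps, since otherwise that subarc could be deleted. Let $u$ be harmonic between $S$ and $\gamma$, with
\[
u=0\ \hbox{ on }S,\qquad u=m\ \hbox{ on }\gamma,\qquad \oint_\gamma|\nabla u|\,|dx|=2\pi .
\]
This defines the $m$ of (\ref{res2}). The normal derivatives of $u$ on the two sides of each arc are equal, and $(\partial u)^2$ is meromorphic inside $\gamma$, with at most simple poles.

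It follows that $u$ is H\"older continuous with exponent $1/2$ and that its level curves have bounded length. Along each open arc there is a conformal coordinate $\zeta$ with $u=|\im\zeta|$. As the flux is shared equally between the two sides, the total length of $S$ in this coordinate is $\pi$.

The function $u$ continues harmonically across $\gamma$. For $\ell$ close to $m$, let $s_0\ge s_1\ge\cdots$ be the singular values of the kernel $\tau$ in $L^2$ of the curve $u=\ell$. We shall show that
\begin{equation}
\lim s_n^{1/n}=e^{-2\ell}.
\label{sv}
\end{equation}
By the end of section 3, $e_n$ is bounded below by a multiple of $s_n$ when $\ell>m$, and above by a multiple of $s_n$ when $\ell<m$. Hence (\ref{sv}) implies (\ref{res2}).

Choose a rational function $a$, with poles only on $S$ and no zeros near $\gamma$, such that the factors of
\[
\tilde A(x,y)=a(x)a(y)\sum_{j=0}^kA_j(x,y)
\]
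are holomorphic off $S$ and vanish at infinity. The limit (\ref{sv}) is unaffected if $\tau$ is replaced by $W=\tilde A/(x-y)$. By (\ref{sign}), $W$ is holomorphic when both variables are off $S$. On the set $u\ge1/n$ the distance to $S$ is at least a multiple of $n^{-2}$. The factors being algebraic, $W$ is bounded there by a power of $n$. If $x_+$ and $x_-$ denote the same point of an arc reached from its two sides, then
\[
\tilde A(x_+,x_-)=\tilde A(x_-,x_+)=\alpha(x),\qquad \alpha=-\nu a^2,
\]
where $\nu\ge1$ is the number of $t_j$ that jump.

For the lower bound we test $W$ on wave packets travelling along $S$. Fix a small $\delta>0$. Choose finitely many disjoint closed subarcs $I$, of total $\zeta$-length at least $(1-\delta)\pi$. They are to avoid the ends of the arcs, the singularities of the factors and the zeros of $\alpha$. Surround them by disjoint thin $\zeta$-rectangles, into which the branches from both sides continue. In each rectangle take a smooth function $\chi$ of compact support, real on $S$ and equal to one on $I$, with $\bar\partial\chi$ vanishing to infinite order on $S$. Define
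\[
\Phi_\xi=\chi e^{i\xi\zeta},\qquad
\Psi_\xi=\frac{\zeta'}{\alpha}\,\chi e^{-i\xi\zeta},\qquad
\xi\in\frac{2\pi}{|I|}{\mathbb Z},\quad \delta n\le|\xi|\le(1-\delta)n .
\]
For large $n$ there are $n'\ge(1-3\delta)n$ pairs $(I,\xi)$ in all. We call a quantity negligible if it is $O(n^{-p})$ for every $p$, uniformly in these pairs.

The packets are not holomorphic, but $e^{-nu}\bar\partial\Phi_\xi$ is negligible, since it is bounded by $|\bar\partial\chi|e^{-\delta n|\im\zeta|}$. The function $u$ is subharmonic. On a domain slightly larger than $\{u\le\ell\}$, H\"ormander's theorem \cite{hor} therefore solves $\bar\partial v=\bar\partial\Phi_\xi$ with
\[
\int|v|^2e^{-2nu}\le{\rm const}\int|\bar\partial\Phi_\xi|^2e^{-2nu}.
\]
At the centre of a disc of radius $r$, $|v|$ is at most a constant times $r^{-1}\|v\|_2+r\|\bar\partial v\|_\infty$. Take $r=n^{-2}$, so that $nu$ varies by a bounded amount on the disc. We see that $e^{-nu}v$ is negligible pointwise on $\{u\le\ell\}$. The holomorphic function $\phi_\xi=\Phi_\xi-v$ is thus $O(e^{n\ell})$ on $u=\ell$, and differs negligibly from $\Phi_\xi$ where $u\le2/n$. Construct $\psi_\xi$ from $\Psi_\xi$ in the same way, and consider the $n'$ by $n'$ matrix
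\[
E_{\xi\xi'}=\frac1{2\pi i}\oint_{u=\ell}\oint_{u=\ell}
W(x,y)\,\phi_\xi(x)\psi_{\xi'}(y)\,dx\,dy .
\]

Shrink the $x$ contour to $u=1/n$ and the $y$ contour to $u=2/n$. Up to negligible errors, $\phi,\psi$ may then be replaced by $\Phi,\Psi$. The $x$ integral now runs over the two segments $\im\zeta=\pm1/n$ of one rectangle. Suppose that $\xi>0$. Then $\bar\partial\Phi_\xi$ is negligible throughout $\im\zeta\ge-1/n$, so the Cauchy--Pompeiu formula lets us push both segments upward, out of the support of $\chi$.

The upper segment meets no singularity. On the lower one the kernel continues as $\tilde A(x_-,y)/(x-y)$. It meets a pole exactly when $y$ lies in the upper half of the same rectangle, and the residue is $\alpha(y)\Phi_\xi(y)$. What remains is the integral of $\chi^2e^{i(\xi-\xi')\zeta}d\zeta$ along $\im\zeta=2/n$, from right to left. This can be moved to the real axis with negligible error. For $\xi<0$ the two sides are interchanged. Up to negligible errors, then, $E$ vanishes between different arcs, and within one arc
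\[
E_{\xi\xi'}=-{\rm sign}(\xi)\int_{\mathbb R}\chi(\zeta)^2e^{i(\xi-\xi')\zeta}\,d\zeta .
\]

Apart from the signs of its rows this is a Gram matrix. It is at least $|I|$ times the identity, because the exponentials are orthogonal on $I$. All the singular values of $E$ are therefore bounded below, uniformly in $n$. The two families of test functions define operators of norm $O(\sqrt n\,e^{n\ell})$, and so $s_{n'-1}\ge{\rm const}\cdot n^{-1}e^{-2n\ell}$. Letting $\delta\to0$, we obtain
\begin{equation}
\log s_n\ge-2\ell n-o(n).
\label{lower}
\end{equation}

For the opposite inequality we use Parfenov's device \cite{parf} of estimating products of singular values. Let $\delta$ be a small regular value of $u$, and let $J$ be the Cauchy integral operator from $u=\delta$ to $u=\ell$. Then $W=JW_\delta J^T$, where $W_\delta$ is the same kernel on $u=\delta$. The solution of Zolotarev's problem for a condenser \cite{gon} provides rational functions $r_j$ of degree at most $j$ with
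\[
\max_{u=\ell}|r_j|\Big/\min_{u=\delta}|r_j|=O(e^{-j(\ell-2\delta)}).
\]
The kernel $(1-r_j(x)/r_j(x'))/(x-x')$ has rank at most $j$, so the singular value of $J$ with index $j$ obeys the same bound. Taking exterior powers in $W=JW_\delta J^T$, and then letting $\delta\to0$, we get
\[
\sum_{j<n}\log s_j\le-\ell n^2+o(n^2).
\]
Fix $\vartheta\in(0,1)$. Use (\ref{lower}) for $j<\vartheta n$, and $s_j\ge s_n$ for the other terms. The result is $\log s_n\le-(1+\vartheta)\ell n+o(n)$. As $\vartheta\to1$ this proves (\ref{sv}), and with it (\ref{res2}).

\section{A map and its inverse}

For a general $\mu_0$ the function $t_0$ need not be algebraic, and there may be no second sheet to visit. We replace the preceding argument by a fact about rational approximation.

\emph{Let $f(x)=x+a+b/x+\cdots$ with $b\ne0$, and suppose that $f$ and its inverse at infinity are holomorphic for $\rho\le|x|<\infty$. There is a $c>0$ such that any rational functions $r,\tilde r$ of degree at most $d$ satisfy}
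\begin{equation}
\epsilon:=\sup_{|x|\ge\rho}|r-f|+\sup_{|x|\ge\rho}|\tilde r-f^{-1}|\ \ge\ c^{\,d}.
\label{inverse}
\end{equation}

The composite $h=\tilde r\circ r$ may have degree $d^2$, but it has fewer than $4d$ critical values. We exploit this through the contraction of quadratic differentials, an idea of Thurston's which Epstein \cite{eps} used to bound the multiplicity of a fixed point. What we need is a quantitative version.

We may assume that $\epsilon$ is small. Below, $K$ denotes constants depending only on $f$ and $\rho$. After enlarging $\rho$ we have $|h(x)-x|\le K\epsilon$ for $|x|\ge\rho$. By Rouch\'e's theorem, each $w$ with $|w|\ge2\rho$ has exactly one preimage $x_0(w)$ in that region. For $|w|\ge3\rho$ we have $|x_0-w|+|x_0'-1|\le K\epsilon$. Put $R=4\rho$. Fix $R'$, depending only on $f$ and $\rho$, such that $|r|<R'$ on $|x|=\rho$ and $|\tilde r(w)|>R$ for $|w|>R'$. Let
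\[
X=\{x:\ |x|<\rho,\ |r(x)|>R'\}.
\]

For a polynomial $P$ write $\|P\|=\max_{|x|\le\rho}|P|$, and form the rational function
\[
h_*P(w)=\sum_{h(x)=w}\frac{P(x)}{h'(x)^2}.
\]
A change of variables gives, for any region $U$ and with respect to area,
\begin{equation}
\int_U|h_*P|\le\int_{h^{-1}(U)}|P| .
\label{contract}
\end{equation}
Thus $h_*P$ is locally integrable in the plane. Its finite poles are simple and lie at critical values of $h$. By counting linear conditions, we find a nonzero $P$ of degree at most $4d$ for which $h_*P$ is a polynomial.

For $|w|>2\rho$, the preimages other than $x_0$ contribute a holomorphic function to $h_*P$. It is integrable, by the same change of variables, and so vanishes at infinity. Hence $h_*P$ is the polynomial part of $P(x_0)x_0'^{\,2}$. On $|x|\le3R$ both $P$ and $P'$ are bounded by $K^d\|P\|$. Cauchy's formula on $|w|=2R$ then gives $|h_*P-P|\le K^d\epsilon\|P\|$ for $|w|\le R$.

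Apply (\ref{contract}) to the disc $|w|<R$. Its preimage lies in $|x|<R+K\epsilon$ and misses $X$. Therefore
\begin{equation}
\int_X|P|\le K^d\epsilon\,\|P\| .
\label{small}
\end{equation}

On the other hand $P$ cannot be this small on $X$ unless $\epsilon\ge c^d$. By Cartan's lemma, for any $\eta\in(0,1)$ there is a finite union $Z$ of discs, with radii summing to at most $\eta$, such that
\[
|P|\ge(\eta/K)^{4d}\|P\|\quad\hbox{on}\quad\Omega=\{|x|<\rho\}\setminus Z .
\]
On $|x|\le\rho$, let $\Theta=R'^2/\bar r$ in $X$ and $\Theta=r$ elsewhere. This function is Lipschitz and bounded by $R'$, and $\bar\partial\Theta$ vanishes almost everywhere off $X$. Since $R'^2/r$ takes each value at most $d$ times,
$\int_X|\bar\partial\Theta|^2\le\pi R'^2d$. The boundary of $\Omega$ differs from the circle $|x|=\rho$ by arcs of total length at most $4\pi\eta$. Stokes' theorem therefore gives
\[
2\Big|\int_\Omega\bar\partial\Theta\Big|
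\ge\Big|\oint_{|x|=\rho}r\,dx\Big|-4\pi R'\eta
\ge2\pi|b|-K\epsilon-4\pi R'\eta .
\]
For a small fixed $\eta$ this is at least $\pi|b|$. By the Cauchy--Schwarz inequality, the area of $X\cap\Omega$ is then at least $1/Kd$. Thus $\int_X|P|\ge K^{-d}\|P\|$, and comparison with (\ref{small}) proves (\ref{inverse}).

\section{An arbitrary deterministic term}

We can now prove (\ref{res3}). If $\mu_0$ is a point mass it follows from (\ref{res2}), since $e_n$ is nonincreasing. Otherwise $t_0(x)=x+a+b/x+\cdots$, where $b>0$ is the variance of $\mu_0$. We shall turn an approximation of $D$ into rational approximations of both $t_0$ and its inverse $F_0$.

Put $A=\sum_{j\ge1}A_j$, which is factorized, and
\[
\Lambda(x,y)=\frac{t_0(x)-t_0(y)}{x-y}.
\]
From (\ref{add}), (\ref{a0}) and (\ref{aj}),
\begin{equation}
\frac{x-y}{t_0'(x)}\,\tau\equiv\frac1\Lambda,\qquad
\big(t_0(x)-t_0(y)\big)\tau\equiv(A-1)\Lambda .
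\label{two}
\end{equation}
The sign rule (\ref{sign}) lets us remove the factor $A-1$. At $x=y$, on any pair of sheets, $A$ takes one of the values $0,-1,\dots,-k$, and never the value $1$. Choose a polynomial $\Pi$ with $\Pi(s)(s-1)=1$ at these values. Then $B=\Pi(A)(A-1)-1$ is factorized and vanishes at $x=y$ on every pair of sheets.

It follows that $B/(x-y)$ is factorized too. Indeed, for generic $y$ it is a meromorphic function of $x$ on the compact Riemann surface of $t_1,\dots,t_k$, with poles bounded by a fixed divisor. Such functions form a space of finite dimension. Hence $B\Lambda\equiv0$, and
\begin{equation}
\Pi(A)\big(t_0(x)-t_0(y)\big)\tau\equiv\Lambda .
\label{three}
\end{equation}

Multiplication by a fixed factorized kernel multiplies the number of terms, and the error, by at most a constant. By (\ref{two}) and (\ref{three}), on any fixed sufficiently large contour both $\Lambda$ and $1/\Lambda$ lie within $O(e_n)$ of kernels with at most $K(n+1)$ terms. The first is the divided difference of $t_0$. The second, in the variables $z=t_0(x)$ and $w=t_0(y)$, is the divided difference of $F_0$.

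For any $f=x+f_0+\sum_{i\ge1}f_ix^{-i}$ we have
\[
\frac{f(x)-f(y)}{x-y}=1-\sum_{i,j\ge1}f_{i+j-1}\,x^{-i}y^{-j},
\]
so a divided difference is, apart from a constant, the kernel of a Hankel operator. We apply the theorem of Adamyan, Arov and Krein \cite{aak}. It says that the distance from this operator to those of rank at most $d$ equals the uniform distance, on the unit circle, from $f$ to the functions with at most $d$ poles inside that are bounded near the circle.

Rescale our large circle to the unit circle, keep the negative powers of the approximating function, and restore the terms $x+f_0$. For both $t_0$ and $F_0$ we obtain rational functions of degree at most $K(n+1)+1$, with error $O(e_n)$ outside a circle of twice the radius. By (\ref{inverse}), $e_n\ge c^{\,n+1}$ for some $c>0$.

\section{Conclusion}

Within the class (\ref{model}), the relation of Br\'ezin and Zee closes after finitely many factorized terms only in the Gaussian case. No choice of a deterministic term, or of further independent summands, makes the corrections decrease faster than geometrically. The reason is the common sign of the residues in (\ref{sign}).

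Something of the original universality remains in the error itself. When $\mu_0$ has finite support, the rate (\ref{res2}) depends only on one-point functions, even where the two-point function oscillates with $N$. For a single non-Gaussian matrix it coincides, by the theorem of Gonchar and Rakhmanov \cite{gr}, with the rate of best rational approximation to the inverse of $1/G$ on $\gamma$.

The two calculations also offer a check on each other. The numbers (\ref{pivots}) grow like $(27/16)^n$. In the quartic model $t$ has branch points at $x=\pm i\sigma\sqrt{27\kappa}/2$, and the squared logarithmic capacity of the segment joining them is asymptotic to $27g/16$.

We have not determined the exact rate when $\mu_0$ has infinite support. Nor do we have a diagrammatic explanation for the alternating sign matrices in (\ref{res1}), and it would be interesting to find one.

\end{document}
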